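# Deep Neural Nets as Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Multi-Layer Perceptron (MLP) with frozen random weights defines a Hamiltonian on its inputs. Winer and Hanin derived saddle point equations for the resulting Gibbs measure by the replica trick. From numerical solutions they concluded that shallow ReLU and tanh networks are replica symmetric, while sin networks are not. We prove that the true overlaps must also obey a stability inequality at each level of the Parisi hierarchy. It holds at every depth and temperature and for every Lipschitz activation, and it changes the predicted phase diagram. At low temperature, replica symmetry fails for ReLU networks of every depth and for tanh networks with at least two hidden layers, whatever the ratios of the widths. With one hidden layer, it fails for tanh when the ratio of width to input dimension exceeds two, and for sin when the ratio is at least one. For shallow ReLU networks, no fixed number of symmetry breaking steps suffices as the temperature tends to zero. If the potential confining the inputs is held fixed, the same is true at every depth for every increasing nonlinear activation with two bounded continuous derivatives.

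## 1 Introduction

Once its weights are fixed, a neural network is an energy landscape on its input space. Adversarial perturbation and feature visualization both search this landscape for extreme values. To understand such searches at initialization, Winer and Hanin [WH] studied the Gibbs measure
$$G(dx)\propto \exp\left(-\beta H(x)-\tfrac{\kappa}{2}|x|^2\right)dx,\tag{1}$$
where $H$ is a random MLP whose widths are proportional to the input dimension, and $\kappa=1$.

Their main result is a system of saddle point equations for the overlaps between independent samples from $G$, derived by the replica trick. Solving it numerically, they found replica symmetry (RS) for shallow ReLU and tanh networks at every temperature they examined, and replica symmetry breaking (RSB) for sin. A solution of these equations need not describe the Gibbs measure, however. This leads to the following

> **Question:** *Which activations keep the Gibbs measure replica symmetric, or keep its number of RSB steps bounded, down to zero temperature?*

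Here is an informal summary of our results. Precise statements are in §3.3.

- **The saddle point equations come with inequalities** (Theorem 1). If the overlaps entering the last hidden layer have a Parisi structure with finitely many steps, then every level satisfies an explicit de Almeida–Thouless inequality. Nothing is assumed about the overlaps in earlier layers.
- **The RS classification in [WH] fails at low temperature** (Theorem 2).
  - ReLU networks break replica symmetry at every depth, including depth one.
  - So do tanh networks with two or more hidden layers, and shallow tanh networks of width ratio greater than two.
  - For shallow sin networks of width ratio at least one, we prove the breaking of symmetry observed in [WH].
- **Arbitrarily many RSB steps are needed** (Theorem 3). This holds for shallow ReLU networks. When $\kappa$ is proportional to $\beta$, it holds at every depth for smooth increasing nonlinear activations.

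One mechanism drives the low temperature results. At zero temperature, a neuron with readout weight $v$ and cavity field $g$ chooses its preactivation by maximizing $v\sigma(z)-(z-g)^2/2\chi$, for some $\chi>0$. The weight $v$ is Gaussian and hence unbounded. Unless $\sigma$ is affine, a positive fraction of the neurons therefore face a non-concave problem, and their choice jumps as $g$ varies. The stability inequality forbids such jumps.

## 2 Related Literature

The stability condition originates with de Almeida and Thouless [AT]. Toninelli [To] proved it necessary for the RS formula in the Sherrington–Kirkpatrick model. For that model, Auffinger, Chen and Zeng [ACZ] proved that the number of RSB steps diverges at zero temperature. Both proofs use a variational description of the free energy or a variational bound on it.

For the spherical perceptron, the inequality of Theorem 1 is the replicon condition of the physics literature [FPSUZ]. Its sufficiency for the RS formula in non-convex generalized linear models is studied in [VDRGK]. The idea that a gap in the law of the preactivations destabilizes the RS solution is due to Bouten [Bo], and Whyte and Sherrington [WS] carried it to RSB solutions. Lacroix-A-Chez-Toine and Fyodorov [LF] predicted, by non-rigorous methods, that unbounded amplitudes prevent topological trivialization in a one-layer model with stationary activations.

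Rigorous free energy formulas for perceptrons with non-convex potentials were obtained recently [OA, CM], as were upper bounds for arbitrary priors on a sphere [CCGM]. These works concern one layer. Our argument uses no formula or interpolation bound for the free energy, which is why it applies to any depth. It combines the cavity method [Ta] with a spectral test. The test matrix is borrowed from the spectral methods for phase retrieval of Lu and Li [LL] and Mondelli and Montanari [MM].

### Plan For Remainder of This Paper

Section 3 states the theorems and proves the stability inequality. Section 4 studies its consequences as $\beta\to\infty$. Sections 5 and 6 treat deep and shallow networks, and Section 7 lists what remains open. Three technical lemmas are proved in the appendices.

## 3 Stability and Multilayer Perceptrons

### 3.1 Defining the Multilayer Perceptron

Fix a depth $L\ge1$ and a Lipschitz activation $\sigma$. The widths are $N_0=N,N_1,\dots,N_L$, and each $N_\ell/N$ has a positive finite limit. Set
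$$h^{(0)}=\frac{x}{\sqrt N},\qquad z^{(\ell)}=W^{(\ell)}h^{(\ell-1)},\qquad h^{(\ell)}=\frac{\sigma(z^{(\ell)})}{\sqrt{N_\ell}},\qquad F=-H=\sum_{i\le N_L}v_i\sigma(z^{(L)}_i).$$
All entries of $W^{(\ell)}$ and $v$ are independent standard Gaussians. This is the network of [WH].

We consider (1) in two ensembles. The *standard* ensemble has $\kappa=1$, as in [WH]. The *confined* ensemble has $\kappa=\kappa_0\beta$ for a fixed $\kappa_0>0$, so that the total energy $H+\kappa_0|x|^2/2$ does not depend on $\beta$. For ReLU, the substitution $x=\beta x'$ turns the standard ensemble at $\beta$ into the confined one at $\beta^2$, with $\kappa_0=1$.

For the last hidden layer we write
$$n=N_{L-1},\qquad M=N_L,\qquad \alpha=\lim M/n,\qquad h=h^{(L-1)},\qquad W=W^{(L)}.$$
The rows of $W$ are $w_i$, and $z_i=w_i\cdot h$. Brackets $\langle\cdot\rangle$ average over independent samples $x^1,x^2,\dots$ from $G$, called replicas. Their overlaps are $Q_{ab}=h^a\cdot h^b$, which is $Q^{(L-1)}_{ab}$ in [WH].

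Let $\Omega$ be the event that $|v|$ and all operator norms $\|W^{(\ell)}\|$ are at most $C\sqrt N$. It has probability at least $1-e^{-cN}$. On $\Omega$, each $h^{(\ell)}$ is bounded at $x=0$ and $C/\sqrt N$-Lipschitz, and $F$ is $C\sqrt N$-Lipschitz. Comparing $G$ with its Gaussian factor gives
$$G(|x|>\rho\sqrt N)\le e^{-\kappa\rho^2N/16}\qquad\text{for }\rho\ge C(\beta/\kappa+\kappa^{-1/2}).\tag{2}$$
Thus, up to a total variation error that vanishes in probability, the law of $h$ under $G$ is proportional to
$$\prod_{i\le M}e^{\beta v_i\sigma(w_i\cdot h)}\,\mu(dh).\tag{3}$$
Here $\mu$ is a probability measure on a ball whose radius does not depend on $N$, and it is independent of $(v,W)$. We call any sequence of measures of the form (3) a *system*. Theorem 1 is proved for all systems.

### 3.2 Hierarchical Overlaps and the Effective Neuron

Fix $k\ge0$ and numbers
$$0\le q_0<\dots<q_k\le q_{k+1}=r,\qquad 0=m_0<m_1<\dots<m_k<m_{k+1}=1.$$
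The Ruelle cascade with parameters $m_1,\dots,m_k$ is a random probability measure on the leaves of an infinitely branching tree of depth $k$ [Pa, Ch. 2]. Sample one leaf for each replica. For $a\ne b$, let $a\wedge b$ be the depth of the last common ancestor of the two leaves, and put $a\wedge a=k+1$. Then $\mathbb P(1\wedge2=p)=m_{p+1}-m_p$.

**Definition.** $G$ is *$k$-step* along a sequence $N\to\infty$ if, for some such data, the array $(Q_{ab})$ under $\mathbb E\langle\cdot\rangle$ converges in finite-dimensional distributions to $(q_{a\wedge b})$.

This is the $k$-step Parisi ansatz, imposed on one layer only. The case $k=0$ is replica symmetry: $Q_{11}$ and $Q_{12}$ converge in probability to constants.

A *pattern* $\pi$ specifies $a\wedge b$ for finitely many replicas. Every pattern allowed by the tree has positive probability $\mathbb P(\pi)$. At finite $N$, we read off the pattern by rounding each off-diagonal overlap to the nearest of $q_0,\dots,q_k$.

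The data also define an effective neuron. Put $q_{-1}=0$ and
$$\Delta_p=q_p-q_{p-1},\qquad \lambda_j=\sum_{p>j}m_p\Delta_p .$$
Let $v,\eta$ be independent standard Gaussians and $u(z)=\beta v\sigma(z)$. Define
$$\Phi_{k+1}=u,\qquad \Phi_{p-1}(g)=\frac1{m_p}\log\mathbb E_\eta\, e^{m_p\Phi_p(g+\sqrt{\Delta_p}\,\eta)}\quad(1\le p\le k+1).$$
Given $v$, let $g_{-1}=0,g_0,\dots,g_{k+1}=z$ be the Markov chain in which $g_p$ has the law $\mathcal N(g_{p-1},\Delta_p)$ reweighted by $e^{m_p\Phi_p(g_p)}$. In the *branching chain* attached to a pattern, replicas $a$ and $b$ share $v,g_0,\dots,g_{a\wedge b}$ and then evolve independently.

Let $\mathcal F_p$ be generated by $v,g_0,\dots,g_p$. For $q_j<r$, set
$$T_j(g)=g+\lambda_j\Phi_j'(g),\qquad V_j=T_j'(g_j).$$

### 3.3 Main Results

**Theorem 1 (Stability).** *Let $L\ge1$ and $\beta,\kappa>0$, and let $\sigma$ be Lipschitz. Suppose $G$ is $k$-step along some sequence. Then $(v_1,z_1)$ converges in law to $(v,z)$ along that sequence, and for every $j\le k$ with $q_j<r$,*
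$$\alpha\,\mathbb E\,(V_j-1)^2\le1.\tag{4}$$

**Theorem 2 (Failure of replica symmetry).** *Consider the standard ensemble. In each case below there is $\beta_0$ such that, for $\beta>\beta_0$, the measure $G$ is not replica symmetric along any sequence:*

- *(a) $\sigma=\mathrm{ReLU}$ and $L\ge1$, with any width ratios;*
- *(b) $\sigma$ is bounded and $C^1$ with $\sigma'>0$ (for instance tanh) and $L\ge2$, with any width ratios;*
- *(c) $\sigma=\tanh$, $L=1$ and $\alpha>2$;*
- *(d) $\sigma=\sin$, $L=1$ and $\alpha\ge1$.*

**Theorem 3 (Failure of every finite ansatz).** *Consider the confined ensemble, with any $\kappa_0$ and any width ratios. In each case below, for every $k$ there is $\beta_k$ such that, for $\beta>\beta_k$, the measure $G$ is not $k$-step along any sequence:*

- *(a) $L\ge1$, and $\sigma$ is non-affine and $C^2$, with $\sigma'>0$ and $\sigma''$ bounded;*
- *(b) $L=1$, and $\sigma$ is ReLU, or is non-affine and $C^1$ with $\sigma'(0)\ne0$.*

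*For ReLU, (b) holds in the standard ensemble as well.*

Case (a) includes tanh, erf, softplus and the shaped activation $\sqrt L\tanh(t/\sqrt L)$. Case (b) includes sin. Nonlinearity is necessary, since linear networks are RS at all temperatures [WH, §4].

### 3.4 Three Lemmas

Fix $j$ with $q_j<r$. For a function $\Xi$ on the levels and a square-integrable function $Y$ of the chain, write
$$\widehat\Xi=\sum_{p>j}m_p\big(\Xi(p)-\Xi(p-1)\big),\qquad \Gamma_Y(p)=\operatorname{Cov}\big(\mathbb E[Y|\mathcal F_p],\,\mathbb E[z|\mathcal F_p]\ \big|\ \mathcal F_j\big).$$
Note that $\Gamma_Y(p)=0$ for $p\le j$.

**Lemma 1 (The effective neuron).**

- *(i) Each $\Phi_p$ is $\mathrm{Lip}(u)$-Lipschitz. Moreover $\mathbb E[u'(z)|\mathcal F_j]=\Phi_j'(g_j)$ and $\mathbb E[z|\mathcal F_j]=T_j(g_j)$.*
- *(ii) If $Y=\sum_{p>j}\xi_p(g_p-g_{p-1})$ with constants $\xi_p$, then $\widehat\Gamma_Y=V_j\sum_{p>j}m_p\xi_p\Delta_p$. If $Y=u'(z)$, then $\widehat\Gamma_Y=V_j-1$.*
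- *(iii) $T_j$ is strictly increasing, and $\mathbb EV_j^2<\infty$.*
- *(iv) $\big|\Phi_j(g)-\max_y\{u(y)-(y-g)^2/2\lambda_j\}\big|\le \mathrm{Lip}(u)\sqrt{r-q_j}$.*

Write $\langle\cdot\rangle_-$ for the system with neuron $1$ deleted. Write $\operatorname{Cov}_0$ for covariance in the branching chain without reweighting.

**Lemma 2 (Cavity).** *Consider a $k$-step system.*

- *(i) Deleting a neuron gives a $k$-step system with the same data.*
- *(ii) For finitely many replicas, the pattern and the variables $(v_i,(z_i^a)_a)$, $i=1,2$, converge jointly in law. In the limit, given the pattern, the two neurons are independent copies of the branching chain.*
- *(iii) Let $\pi$ be a pattern. Let $\mathbf y\in\mathbb R^n$ depend only on the replicas in $\pi$ and on the neurons other than $1$, with $|\mathbf y|$ having bounded moments. Let $Y$ be a linear combination of increments of the branching chain. Suppose that for every extension $\pi'$ of $\pi$ and every replica $b$ in $\pi'$,*
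$$\mathbb E\langle 1_{\pi'}\,\mathbf y\cdot h^b\rangle_-\to\mathbb P(\pi')\operatorname{Cov}_0(Y,z^b).$$
*Then, for continuous $\Psi$ of polynomial growth that vanishes for large $|v_1|$,*
$$\mathbb E\big\langle 1_\pi\,(w_1\cdot\mathbf y)\,\Psi(v_1,(z_1^a)_a)\big\rangle\to\mathbb P(\pi)\,\mathbb E[Y\Psi\,|\,\pi].$$

The third lemma controls a random matrix whose coefficients may depend on $W$ in any way.

**Lemma 3 (The spectrum up to a bounded perturbation).** *Let $f$ be a bounded random variable with $\inf f>-1$ and $\alpha\mathbb Ef^2<1$. Put $D=f/(1+f)$ and $\zeta_*=1+\alpha\mathbb Ef$. Let $D_1,\dots,D_M$ be random numbers in a fixed compact subset of $(-\infty,1)$, whose empirical law converges in probability to the law of $D$. Put $B=n^{-1}\sum_iD_iw_iw_i^T$. Then there is a compact interval $I\subset(-\infty,\zeta_*)$ with the following properties.*

- *(i) With probability tending to one, $\|B-B'\|_{\rm HS}\le C$ for some symmetric $B'$ with spectrum in $I$.*
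- *(ii) The spectral distribution of $B$ converges in probability to a deterministic law $\varrho$ on $I$. Its transform $S(\zeta)=\int(\zeta-t)^{-1}\varrho(dt)$ satisfies $S(\zeta_*)=1$.*

*If the empirical law converges only on certain events, the conclusions hold on those events.*

### 3.5 Proof of Theorem 1

The convergence of $(v_1,z_1)$ is part of Lemma 2. To prove (4), we compute the spectral measure of a matrix $B$ in the directions along which replicas differ. If (4) failed, this measure would have an atom outside $I$. There are arbitrarily many orthogonal such directions, so Lemma 3 excludes this.

**Step 1: The test matrix.** Fix a continuous, compactly supported $f:\mathbb R^2\to(-1,\infty)$ with $\alpha\mathbb Ef(v,T_j(g_j))^2<1$. Let $\mathcal E$ be the pattern in which replicas $1,\dots,K$ have pairwise meets equal to $j$. Put
$$f_i=f\Big(v_i,\frac1K\sum_{a\le K}z_i^a\Big),\qquad D_i=\frac{f_i}{1+f_i},\qquad B=\frac1n\sum_iD_iw_iw_i^T.$$
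Write $f$ and $D$ also for the corresponding variables in the branching chain. In that chain $K^{-1}\sum_az^a\to T_j(g_j)$ as $K\to\infty$, so we may fix $K$ large enough that $\alpha\mathbb Ef^2<1$.

By Lemma 2(ii) and exchangeability, the empirical law of the $D_i$ converges on $\mathcal E$ to that of $D$. Hence Lemma 3 applies on $\mathcal E$. Define polynomials $\gamma_t$ by expanding at $\zeta=\infty$:
$$\frac1{1-DS(\zeta)}=\sum_{t\ge0}\gamma_t(D)\zeta^{-t}.$$

**Step 2: Moments.** Call a replica $a>K$ *fresh* if $a\wedge b=j$ for all $b\le K$. We claim that there are functions $\Xi_t$ on the levels, vanishing at levels $\le j$ and with zero increment wherever $\Delta_p=0$, such that
$$\mathbb E\big\langle1_\pi\,(h^a-h^{a'})^TB^th^b\big\rangle\to\mathbb P(\pi)\big[\Xi_t(a\wedge b)-\Xi_t(a'\wedge b)\big].\tag{5}$$
Here $\pi$ is any extension of $\mathcal E$ in which $a,a'$ are fresh, and $b$ is any replica in $\pi$. We prove (5) by induction on $t$, simultaneously for all systems with the given data. For $t=0$ it holds with $\Xi_0(p)=(q_p-q_j)_+$, so $\widehat\Xi_0=\lambda_j$.

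Put $\delta=h^a-h^{a'}$ and $y_t=w_1^TB^t\delta$. By exchangeability, the left side of (5) at $t+1$ equals
$$\frac Mn\,\mathbb E\langle1_\pi D_1z_1^b\,y_t\rangle.\tag{6}$$
Let $B_-=B-D_1w_1w_1^T/n$ and $y_t^-=w_1^TB_-^t\delta$. Telescoping $B^t-B_-^t$ gives
$$y_t=y_t^-+D_1\sum_{s<t}\frac{w_1^TB_-^{\,t-1-s}w_1}{n}\,y_s .$$
Under $\mathbb E\langle\cdot\rangle_-$, the vector $w_1$ is independent of $B_-$ and the replicas. On $\mathcal E$, the quadratic forms in this sum therefore converge in every $L^p$ to the moments of $\varrho$. Solving the recursion gives
$$y_t=\sum_{s\le t}\gamma_{t-s}(D_1)\,y_s^-+o(1).$$
The factor $D_1$ in (6) restricts $v_1$ to a bounded set. There, the density of the full law with respect to the cavity law has bounded moments of all orders, so the error does not contribute to (6).

Define
$$Y_s=\sum_{p>j,\ \Delta_p>0}\frac{\Xi_s(p)-\Xi_s(p-1)}{\Delta_p}\,(g_p-g_{p-1}),$$
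and let $Y_s^a$ be its value along the branch of $a$. Then $\operatorname{Cov}_0(Y_s^a,z^b)=\Xi_s(a\wedge b)$. By Lemma 2(i), the induction hypothesis applies to the cavity system. Lemma 2(iii) therefore lets us replace $y_s^-$ by $Y_s^a-Y_s^{a'}$, and (6) converges to
$$\alpha\,\mathbb P(\pi)\sum_{s\le t}\mathbb E\big[D\gamma_{t-s}(D)\,z^b\,(Y_s^a-Y_s^{a'})\ \big|\ \pi\big].$$

Condition on the history $\mathcal F_j$ shared by $1,\dots,K,a,a'$. Subtract the common conditional mean from $Y_s^a$ and $Y_s^{a'}$. If $a\wedge b\le j$, the centered $Y_s^a$ is conditionally independent of $(D,z^b)$ and contributes zero. If $a\wedge b=p>j$, then $b$ is fresh and $(Y_s^a,z^b)$ is conditionally independent of $D$. The same holds for $a'$. This proves (5) at $t+1$, with
$$\Xi_{t+1}(p)=\alpha\sum_{s\le t}\mathbb E\big[D\gamma_{t-s}(D)\,\Gamma_{Y_s}(p)\big].$$
Lemma 1(ii) gives $\widehat\Gamma_{Y_s}=V_j\widehat\Xi_s$. Hence the series $X(\zeta)=\sum_t\widehat\Xi_t\zeta^{-t-1}$ satisfies
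$$X(\zeta)\left(\zeta-\alpha\,\mathbb E\frac{DV_j}{1-DS(\zeta)}\right)=\lambda_j.\tag{7}$$

**Step 3: $X$ is analytic off $I$.** Fix $p>j$ and an integer $J$. Take fresh replicas $a_l,b_l,a_l',b_l'$ for $l\le J$, with $a_l\wedge b_l=a_l'\wedge b_l'=p$ and all other meets equal to $j$. If $p=k+1$, this means $b_l=a_l$ and $b_l'=a_l'$. Put
$$R=\frac1{2J}\sum_{l\le J}(h^{b_l}-h^{b_l'})(h^{a_l}-h^{a_l'})^T .$$
By (5), the mean of $\operatorname{tr}(B^tR)$ given this pattern tends to $\Xi_t(p)$.

Differences with distinct $l$ are asymptotically orthogonal. So $R$ has trace norm at most $r+o(1)$ and Hilbert–Schmidt norm at most $r/\sqrt J+o(1)$. For a polynomial $P$, Lemma 3(i) gives $\|P(B)-P(B')\|_{\rm HS}\le C_P$. Thus, on this pattern and outside an event of vanishing probability,
$$|\operatorname{tr}(P(B)R)|\le r\sup_I|P|+C_P\,r/\sqrt J+o(1).$$
The left side has bounded moments, so we may take expectations. Let $N\to\infty$ and then $J\to\infty$. The linear functional sending the monomial of degree $t$ to $\Xi_t(p)$ is then bounded in the supremum norm on $I$. So the $\Xi_t(p)$ are the moments of a finite signed measure on $I$, and $X$ is analytic off $I$.

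**Step 4: Conclusion.** For real $\zeta\ge\zeta_*$ we have $0<S(\zeta)\le1$, so (7) extends analytically to all such $\zeta$. Since $\lambda_j>0$, the bracket in (7) cannot vanish there. It is positive for large $\zeta$, and hence at $\zeta_*$. As $D/(1-D)=f$, this says
$$\alpha\,\mathbb E[f\,(V_j-1)]<1 .$$
Letting $K\to\infty$ gives the same bound, non-strictly, for $f=f(v,T_j(g_j))$.

Suppose $\theta=\alpha\mathbb E(V_j-1)^2>1$, and choose $1/\theta<t<1/\sqrt\theta$. By Lemma 1(iii), $f_*=t(V_j-1)$ is a square-integrable function of $(v,T_j(g_j))$, and $f_*\ge-t>-1$. It satisfies $\alpha\mathbb Ef_*^2<1$ and $\alpha\mathbb E[f_*(V_j-1)]>1$. Approximating $f_*$ in $L^2$ by continuous, compactly supported functions bounded below by $-t$ gives a contradiction. ∎

## 4 The Low Temperature Limit

We prove Theorems 2 and 3 by contradiction. Fix $k$, and suppose that $G$ is $k$-step along some sequence of $N$ for each member of a sequence $\beta\to\infty$. From now on, $c$ and $C$ are positive constants independent of $\beta$. We pass to subsequences of $\beta$ freely.

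In the confined ensemble, (2) gives $r\le C$. The same bound holds trivially when $\sigma$ is bounded and $L\ge2$.

### 4.1 The Energy Is Extensive

**Lemma 4.** *Let $\sigma$ be ReLU, or $C^1$ with $\sigma'(0)\ne0$. In either ensemble, for large $\beta$:*

- *(i) $\mathbb E[v\sigma(z)]\ge c$, $\ \mathbb Ez^2\le Cr$ and $r\ge c$.*
- *(ii) If $k=0$, then $\beta\lambda_0\ge c$.*
- *(iii) If $r\le C$, and $\sigma$ is ReLU or $\sigma'>0$, then $\beta\lambda_0\le C$.*

*Proof.* For a standard Gaussian vector $w$, and $h,h'$ in a fixed ball,
$$\mathbb P\big(|\sigma(w\cdot h)-\sigma(w\cdot h')|\ge c|h-h'|\big)\ge c.$$
For ReLU this follows from $|s-t|=|s_+-t_+|+|s_--t_-|$ and symmetry. In the $C^1$ case, restrict to the event that the projection of $w$ onto a plane containing $h,h'$ has norm at most $\epsilon$ and component at least $\epsilon/2$ along $h-h'$.

Apply a binomial tail bound layer by layer. For fixed $x,x'$ of norm at most $\sqrt N$, we get
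$$|h^{(L)}(x)-h^{(L)}(x')|\ge c|x-x'|/\sqrt N$$
except with probability $e^{-c_1N}$. Fix $\rho\le1$. On the sphere of radius $\rho\sqrt N$, choose $e^{c_2N}$ points at mutual distance at least $\rho\sqrt N$, with $2c_2<c_1$. The bound then holds for all pairs with high probability.

Since $F=\sqrt M\,v\cdot h^{(L)}$, Sudakov's inequality and Gaussian concentration give, with high probability, a point $x_*$ on this sphere with $F(x_*)\ge c\rho N$. The constant $c$ does not depend on $\rho$.

Let $Z$ be the mean of $e^{\beta F}$ under $\mathcal N(0,\kappa^{-1}\mathrm{Id})$. The Gibbs variational principle with trial law $\mathcal N(x_*,\epsilon^2\kappa^{-1}\mathrm{Id})$ gives
$$N^{-1}\log Z\ge\beta(c\rho-C\epsilon/\sqrt\kappa)-\kappa\rho^2/2-\log(1/\epsilon).$$
For large $\beta$ we have $1\le\kappa\le C\beta$. Taking $\rho$ and then $\epsilon$ small gives $\log Z\ge2c'\beta N$, and so $G(F<c'N)\le e^{-c'\beta N}$.

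In the system (3), exchangeability gives
$$\mathbb E\langle z_1^2\rangle=\mathbb E\langle|Wh|^2\rangle/M\le Cr+o(1).$$
This bound makes $v_1\sigma(z_1)$ uniformly integrable, and the first two claims of (i) follow. The third follows from $\mathbb E[v\sigma(z)]=\mathbb E[v(\sigma(z)-\sigma(0))]\le C\sqrt r$.

For (ii), integrate by parts in $v$, and use Lemma 1(ii) and (4):
$$c\le\mathbb E[v\sigma(z)]=\beta\,\mathbb E\operatorname{Var}(\sigma(z)|\mathcal F_0)\le C\beta\lambda_0\,\mathbb EV_0\le C\beta\lambda_0 .$$
(If $\lambda_0=0$, the variance vanishes, which is already impossible.)

For (iii), we may assume $\lambda_0>0$. Lemma 1(i) gives $\mathbb E[vz]=\beta\lambda_0\mathbb E[v^2\sigma'(z)]$, and the left side is bounded. If $\sigma'>0$, then $\mathbb E[v^2\sigma'(z)]\ge c$ because $\mathbb Ez^2\le C$. For ReLU the same lower bound follows from
$$c\le\mathbb E[vz1_{z>0}]\le(\mathbb Ez^2)^{1/2}\,\mathbb E[v^2\sigma'(z)]^{1/2}.\qquad∎$$

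### 4.2 Stability Forces Freezing

We use the following observation three times.

**(J)** Suppose functions $T(v,\cdot)$ converge almost everywhere, and $\iint(T')^2\,dg\,dv$ stays bounded on compact sets. Then, for almost every $v$, the limit has no jump.

This follows from Fatou's lemma and the bound $|T(g)-T(g')|^2\le|g-g'|\int_g^{g'}(T')^2$ for $g<g'$.

**Lemma 5.** *Suppose $\sigma$ is not affine, $c\le r\le C$ and $\beta\lambda_0\le C$. Pass to a subsequence on which all $q_p$ converge, and let $j$ be the smallest index with $r-q_j\to0$. Then*
$$j\le k,\qquad \Delta_j\ge c,\qquad \beta m_j\le C,\qquad \beta\lambda_j\to0 .$$

*Proof.* We have $j\le k$ because $r-q_k\le\lambda_0\to0$. Minimality of $j$ gives $\Delta_j\ge c$. Also $\beta m_j\Delta_j\le\beta\lambda_0$, so $\beta m_j\le C$.

Hence $m_p\Phi_p$ is $C|v|$-Lipschitz for every $p\le j$. Each of these steps of the chain therefore has conditional mean absolute size at most $C(1+|v|)$. Since $\Delta_j\ge c$, the density of $(v,g_j)$ is bounded below on compact sets, uniformly in $\beta$.

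Suppose $\beta\lambda_j\to\chi>0$ along a subsequence. By (4), $\iint(T_j')^2$ is bounded on compact sets. By Lemma 1(iv), the convex function $g^2/2+\lambda_j\Phi_j(g)$ converges to the Legendre transform $\phi_v^*$ of
$$\phi_v(y)=y^2/2-\chi v\sigma(y).$$
Its derivative $T_j$ therefore converges almost everywhere to $(\phi_v^*)'$. By (J), $\phi_v^*$ is differentiable for almost every $v$.

A continuous superlinear function that is not convex has a supporting line touching it at two points. Its Legendre transform has a corner at the slope of that line. So $\phi_v$ is convex for almost every $v$. Letting $v\to\pm\infty$ shows that $\sigma$ is both concave and convex, a contradiction. ∎

To finish each proof, it remains to show that the network cannot freeze in this way.

## 5 Deep Networks

### 5.1 Proof of Theorem 2(a) and (b)

Here $k=0$. For ReLU we work in the equivalent confined ensemble, so $r\le C$ in both cases. Lemma 4 gives $r\ge c$ and $c\le\beta\lambda_0\le C$. Lemma 5 gives $\beta\lambda_0\to0$, a contradiction. ∎

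### 5.2 Proof of Theorem 3(a)

Lemmas 4 and 5 give $\beta(r-q_k)\le\beta\lambda_j\to0$. We contradict this by showing that replicas in the same leaf stay at squared distance at least $c/\beta$.

Let $\mathsf J=\nabla_xh$, and let $\nabla^2$ denote the Laplacian in $x$. On $\Omega$,
$$\|\mathsf J\|\le C/\sqrt N,\qquad|\nabla^2F|\le CN,\qquad|\nabla^2h|\le C.\tag{8}$$
Indeed, the chain rule gives
$$\nabla^2F=\sum_{\ell,i}\frac{\partial F}{\partial\sigma(z_i^{(\ell)})}\,\sigma''(z_i^{(\ell)})\,|\nabla z_i^{(\ell)}|^2 .$$
In each layer the vector of partial derivatives has norm at most $C\sqrt N$, and $|\nabla z_i^{(\ell)}|\le C$. For $e\cdot h$ with $|e|=1$, the same vector has norm at most $C/\sqrt N$.

Next we show that, with high probability,
$$\|\mathsf J(x)\|_{\rm HS}^2\ge c\qquad\text{for all }|x|\le C\sqrt N.\tag{9}$$
The matrix $\sqrt N\,\mathsf J$ is the product of the factors $\Lambda_\ell W^{(\ell)}/\sqrt{N_\ell}$ for $\ell<L$, where $\Lambda_\ell=\operatorname{diag}\sigma'(z^{(\ell)})$. On $\Omega$, at least half the preactivations in each layer are bounded by a constant. So $\|\Lambda_\ell\|\le C$ and $\|\Lambda_\ell\|_{\rm HS}^2\ge cN$.

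Take first a deterministic $\Lambda$ with these bounds, and a matrix $P$ independent of $W^{(\ell)}$ with $\|P\|\le C$ and $\|P\|_{\rm HS}^2\ge cN$. Then $\|\Lambda W^{(\ell)}P\|_{\rm HS}/\sqrt{N_\ell}$ is a $C/\sqrt N$-Lipschitz function of $W^{(\ell)}$, with mean square at least $c'N$. It is therefore at least $c''\sqrt N$, except with probability $e^{-cN^2}$. Iterate over the layers, and take a union bound over an $\epsilon$-net of the diagonals in the supremum norm. The net has $e^{O(N)}$ points, and rounding changes the product by at most $C\epsilon\sqrt N$ in Hilbert–Schmidt norm. This proves (9).

Let $\theta$ be a smooth, compactly supported function of $Q_{12}$ with values in $[0,1]$, equal to one near $q_k$ and to zero near $q_0,\dots,q_{k-1}$. Write $\nu[\cdot]=\mathbb E[1_\Omega\langle\cdot\rangle]$, so that $\nu[\theta]\to1-m_k>0$. Put $\mathsf b=\beta\nabla F-\kappa x$.

Integrate by parts in $x^1$, at fixed $\beta$, using (2), (8) and $|\nabla_{x^1}\theta|=O(|h^2|/\sqrt N)$. With $\mathsf b$, $\mathsf J$ and $\nabla^2h$ evaluated at $x^1$, we obtain
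$$\nu[\theta|\mathsf b|^2]=-\nu[\theta\operatorname{div}\mathsf b]+O(1)\le C\beta N\,\nu[\theta]+O(1),$$
$$\nu[\theta\|\mathsf J\|^2_{\rm HS}]=-\nu\big[\theta\,(h^1-h^2)\cdot(\nabla^2h+\mathsf J\mathsf b)\big]+O(1/N).$$
Also $\nu[\theta|h^1-h^2|^2]\to2(r-q_k)(1-m_k)$. Apply (9) and Cauchy–Schwarz to the second identity, let $N\to\infty$, and divide by $1-m_k$. This gives $c\le C\sqrt{\beta(r-q_k)}$, the desired contradiction. ∎

## 6 Shallow Networks

Throughout this section $L=1$, so $h=x/\sqrt N$.

### 6.1 The Saddle Point Equations

We first derive the input-layer equation of [WH] from the $k$-step hypothesis.

**Lemma 6.** *Let $\sigma$ be ReLU or $C^1$, and let $r>0$. Then $q_k<r$, and for all $j\le k$,*
$$\kappa\lambda_j=1+\alpha\,\mathbb E(V_j-1)\le1+\sqrt\alpha,\qquad q_0=\alpha\,\mathbb E\big(T_0(g_0)-g_0\big)^2.\tag{10}$$

*Proof.* Integrate by parts in $x^1$ against the vector fields $x^1/N$ and $\theta(Q_{12})x^2/N$, where $\theta$ is a smooth cutoff selecting one level. The derivative of $\theta$ contributes $O(1/N)$. By Lemma 2(ii) and uniform integrability, the limit is
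$$\kappa q_p-\alpha\,\mathbb E[u'(z^a)z^b\,|\,a\wedge b=p]=1_{\{p=k+1\}},\qquad0\le p\le k+1.$$
For ReLU we use here that $z$ has no atom. If $q_k=r$, the left sides for $p=k$ and $p=k+1$ would agree, which is impossible.

Apply the operation $\Xi\mapsto\widehat\Xi$ to both sides. Lemma 1(ii) gives the first equation, and (4) gives the bound. At $p=0$, Gaussian integration by parts gives
$$\kappa q_0=\alpha\mathbb E[\Phi_0'T_0]=\alpha q_0\mathbb E\Phi_0''+\alpha\lambda_0\mathbb E(\Phi_0')^2.$$
The first equation says $\kappa-\alpha\mathbb E\Phi_0''=1/\lambda_0$. Substituting this gives the second. ∎

### 6.2 Proof of Theorem 3(b)

We have $c\le r\le C$, and (10) gives $\beta\lambda_0\le C$. So Lemma 5 applies, and $\beta\lambda_j\to0$. Integrating by parts against the transition density at level $j$ gives
$$\mathbb E\Phi_j''=\mathbb E\Big[\Phi_j'\,\Big(\frac{g_j-g_{j-1}}{\Delta_j}-m_j\Phi_j'\Big)\Big].$$
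This is $O(\beta)$, because $|\Phi_j'|\le C\beta|v|$, $\Delta_j\ge c$ and $\beta m_j\le C$. Hence (10) gives
$$1=\lambda_j(\kappa-\alpha\mathbb E\Phi_j'')\le C\beta\lambda_j\to0,$$
a contradiction. For ReLU, the claim about the standard ensemble follows from the rescaling in §3.1. ∎

### 6.3 Proof of Theorem 2(c)

Now $k=0$ and $\kappa=1$. Write $q=q_0$ and $\lambda=\lambda_0=r-q$, which is bounded by (10). If $q$ is bounded along a subsequence, the argument of §5.1 applies. So assume $q\to\infty$.

Put $y=g_0/\sqrt q$, which is standard Gaussian, and $\chi=\beta\lambda/q$. Given $(v,y)$, the variable $s=z/\sqrt q$ has density proportional to
$$\exp\Big(\frac q\lambda\Big[\chi v\tanh(\sqrt q\,s)-\frac{(s-y)^2}2\Big]\Big).$$
Since $q/\lambda\to\infty$, Laplace's method applies. There are three cases.

- **$\chi\to0$.** Then $s\to y$, so $\mathbb E[v\tanh z]\to\mathbb E[v\operatorname{sign}y]=0$. This contradicts Lemma 4(i).
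- **$\chi\to\chi_\infty\in(0,\infty)$.** For $v>0$, the conditional mean of $s$ tends to $y$ when $y<-2\sqrt{\chi_\infty v}$, and to $0$ when $-2\sqrt{\chi_\infty v}<y<0$. Its derivative in $y$ is $V_0$, so this jump contradicts (4) and (J).
- **$\chi\to\infty$.** Then $\mathbb P(vz>0)\to1$. By Wendel's theorem [We], $M'$ independent standard Gaussian vectors in $\mathbb R^N$ lie in a common open half-space with probability $\mathbb P(\mathrm{Bin}(M'-1,\frac12)\le N-1)$. Since $\alpha>2$, a union bound gives an $\epsilon>0$ such that, with high probability, no input has $v_iz_i>0$ for $(1-\epsilon)M$ neurons. Hence $\mathbb P(vz>0)\le1-\epsilon$ for every $\beta$, a contradiction. ∎

### 6.4 Proof of Theorem 2(d)

Keep the notation $q,\lambda$, and put $\psi(g)=T_0(g)-g$. By (10) and (4),
$$\lambda=1+\alpha\mathbb E\psi',\qquad q=\alpha\mathbb E\psi^2,\qquad\alpha\mathbb E(\psi')^2\le1.\tag{11}$$
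Given $g_0$, $v$ and $z$ modulo $2\pi$, the variable $z$ is a discrete Gaussian centered at $g_0$ with bounded parameter $\lambda$. So $\psi$ is bounded, and hence so is $r$. Lemmas 4 and 5 then force $\beta\lambda\to\infty$.

Pass to a subsequence on which $q$ and $\lambda$ converge, and keep these letters for the limits. By the symmetry $(v,g_0,z)\mapsto(-v,-g_0,-z)$, we may condition on $v>0$ in (11).

The conditional law of $z$ converges to the discrete Gaussian on $\pi/2+2\pi\mathbb Z$ with center $g_0$ and parameter $\lambda$. When $\lambda=0$, this means the nearest lattice point. The logarithmic derivative of the theta function [DLMF, §20.5] gives the limit of $\psi$:
$$\psi(g)=\sum_{l\ge1}(-1)^l\frac{A_l}l\sin\big(l(g-\pi/2)\big),\qquad A_l=\frac{l\lambda}{\sinh(l\lambda/2)}.$$
Here $A_l=2$ if $\lambda=0$. The $A_l$ are non-increasing in $l$ and in $\lambda$. For $\lambda>0$ the derivatives converge too, and (11) passes to the limit by its $L^2$ bound and Fatou's lemma.

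If $\lambda>0$, then
$$\mathbb E\psi'=-A_2e^{-2q}+A_4e^{-8q}-\dots\le0 .$$
So $\lambda\le1$ in all cases, which gives $A_1>1.9$, $A_2>1.7$ and $A_3\le2$. Next,
$$\mathbb E\psi=A_1e^{-q/2}-\tfrac13A_3e^{-9q/2}+\dots\ge(1.9-\tfrac23)e^{-q/2}.$$
As $\alpha\ge1$, we have $q\ge(\mathbb E\psi)^2>1.5e^{-q}$. Hence $q>0.7$.

If $\lambda=0$, then $\psi$ has a jump, contradicting (J). If $\lambda>0$, then $(\psi')^2$ is an even $2\pi$-periodic function of $y=g_0-\pi/2$. The even part of the density of $y$ modulo $2\pi$ is
$$\frac1{2\pi}\Big(1+2\sum_{l\ge1}(-1)^le^{-2l^2q}\cos2ly\Big)\ge\frac{0.49}{2\pi}.$$
Parseval's identity gives $\mathbb E(\psi')^2\ge0.49\,(A_1^2+A_2^2)/2>1.5$, contradicting (11). ∎

## 7 Conclusion

Replica symmetry breaking is not special to oscillating activations. It occurs at low temperature for the standard monotone ones, and the Gaussian tails of the readout weights are enough to cause it.

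Our results have limits.

- The thresholds $\beta_k$ are not explicit, so the results are compatible with the numerics of [WH] at moderate $\beta$. They also do not address the regime $\beta^2L=O(1)$ for shaped networks.
- We prove that (4) is necessary, not that it is sufficient.
- Theorem 3 shows that the number of steps diverges as $\beta\to\infty$. It does not give continuous RSB at a fixed temperature.
- For $L\ge2$ in the standard ensemble, we exclude only $k=0$. Shallow tanh networks with $\alpha\le2$ remain open in that ensemble.

## Appendix A: The Effective Neuron (Proof of Lemma 1)

(i) The recursion preserves Lipschitz constants. Differentiating it shows that $\Phi_p'(g_p)$, $p\ge j$, is a martingale ending at $u'(z)$. Gaussian integration by parts gives
$$\mathbb E[g_p-g_{p-1}|\mathcal F_j]=m_p\Delta_p\Phi_j'(g_j)\qquad(p>j).\tag{12}$$
Summing over $p$ gives the formula for $T_j$.

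(ii) Replace $u(z)$ by $u(z)+\epsilon z$ and differentiate at $\epsilon=0$. The recursion gives $\partial_\epsilon\Phi_p=\mathbb E[z|\mathcal F_p]$. The log-density of the chain given $\mathcal F_j$ therefore has derivative
$$\sum_{p>j}m_p\big(\mathbb E[z|\mathcal F_p]-\mathbb E[z|\mathcal F_{p-1}]\big).$$
So for a fixed function $Y$ of the path, $\partial_\epsilon\mathbb E[Y|\mathcal F_j]=\widehat\Gamma_Y$.

For the linear $Y$ in the statement, (12) gives $\mathbb E[Y|\mathcal F_j]=\Phi_j'\sum_pm_p\xi_p\Delta_p$. For $Y=u'(z)$, with $u$ unperturbed, $\mathbb E[Y|\mathcal F_j]=\Phi_j'-\epsilon$. In both cases we conclude from $\partial_\epsilon\Phi_j'=T_j'$.

(iii) Taking $Y=z-g_j$ in (ii) gives $0<\lambda_jV_j\le\operatorname{Var}(z|\mathcal F_j)$, for every value of $g_j$. Each step of the chain is a Gaussian reweighted by the exponential of a $C|v|$-Lipschitz function. So this variance is at most $C(1+v^2)$, where $C$ may depend on $\beta$.

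(iv) Let $m(t)=m_p$ on $(q_{p-1},q_p]$, and let $\mathcal B$ be a Brownian motion started from $0$ at time $q_j$. The Boué–Dupuis formula [BD], iterated over the levels as in [AC], states that
$$\Phi_j(g)=\sup_\vartheta\mathbb E\Big[u\Big(g+\mathcal B_r+\int_{q_j}^rm\vartheta\,dt\Big)-\frac12\int_{q_j}^rm\vartheta^2dt\Big].$$
The supremum is over adapted controls, with $v$ fixed. Dropping $\mathcal B_r$ changes the right side by at most $\mathrm{Lip}(u)\sqrt{r-q_j}$. Finally, $\int m\vartheta^2\ge(\int m\vartheta)^2/\lambda_j$, with equality for constant $\vartheta$. ∎

## Appendix B: Adding a Neuron (Proof of Lemma 2)

We use the standard invariance of Ruelle cascades [BS; Pa, Chs. 2 and 4]. Attach independent $\mathcal N(0,\Delta_p)$ increments to the vertices at each depth $p\le k$, and an independent $\mathcal N(0,\Delta_{k+1})$ increment to each replica. Let $z$ be the sum along a branch, and reweight the measure by $e^{u(z)}$. Then the law of the sampled pattern is unchanged. Given the pattern, the partial sums form the branching chain. For two independent sets of increments the recursion is additive, so the two chains are conditionally independent.

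(i) Condition on $|v_1|\le M^{-1/2}$. The law of the unordered family of neurons then has density
$$\frac{\#\{i:|v_i|\le M^{-1/2}\}}{M\,\mathbb P(|v|\le M^{-1/2})}$$
with respect to its original law. This density tends to one in $L^2$, so the limiting overlap array is unchanged. Under the conditioning, $\mathbb E\langle|e^{\beta v_1\sigma(z_1)}-1|\rangle_-\to0$. The full and cavity measures are then asymptotically equal in total variation, which proves (i).

(ii) Put $u_1=\beta v_1\sigma$. For a function $\Psi$ of $K$ replicas,
$$\langle\Psi\rangle=\Big\langle\Psi\prod_{a\le K}e^{u_1(z_1^a)}\Big\rangle_-\Big/\big\langle e^{u_1(z_1)}\big\rangle_-^K .$$
Restrict $v_1$ to a bounded set. Replace $\langle e^{u_1}\rangle_-$ by an empirical average over $J$ further cavity replicas. By Jensen's inequality, both quantities have bounded positive and negative moments. Their difference is $O(J^{-1/2})$ in $L^2$. The error therefore vanishes as $J\to\infty$, uniformly in $N$.

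Given the cavity replicas, $(z_1^a)_a$ is Gaussian with covariance $(Q_{ab})$. Integrating over $w_1$ leaves a bounded continuous function of finitely many overlaps. By (i), its limit is the same expression on the cascade. Let $J\to\infty$, remove the restriction on $v_1$, and use the invariance above. The argument with two deleted neurons is identical.

(iii) Make the same replacement. Approximate the resulting factor multiplying $w_1\cdot\mathbf y$ by a smooth, compactly supported function $\widetilde\Psi(v_1,z_1^1,\dots,z_1^{K+J})$. The errors are small in $L^2$ uniformly in $N$, because the covariances are bounded. Gaussian integration by parts gives
$$\mathbb E_{v_1,w_1}[(w_1\cdot\mathbf y)\widetilde\Psi]=\sum_b(\mathbf y\cdot h^b)\,\mathbb E_{v_1,w_1}\partial_b\widetilde\Psi .$$
The last factor is a continuous function of the overlaps, so it is asymptotically constant on each pattern. By hypothesis, we may then replace $\mathbf y\cdot h^b$ by $\operatorname{Cov}_0(Y,z^b)$ in the limit. Reversing the integration by parts gives the mean of $1_\pi Y\widetilde\Psi$ on the cascade without reweighting. Undo the approximations and use the invariance once more. ∎

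## Appendix C: The Test Matrix (Proof of Lemma 3)

Define
$$\Theta(s)=\frac1s+\alpha\,\mathbb E\frac D{1-sD},\qquad\text{so that}\qquad s^2\Theta'(s)=-1+\alpha\,\mathbb E\Big(\frac{sD}{1-sD}\Big)^2 .$$
The last expression is non-decreasing in $s$ and negative at $s=1$. Choose $s_1>1$ such that $\Theta'<0$ on $(0,s_1]$ and $s_1D_i$ is bounded away from $1$. Then $\Theta(s_1)<\Theta(1)=\zeta_*$.

**Deterministic coefficients.** Gordon's min–max inequality [TOH] implies that, for compact $\mathcal C\subset\mathbb R^M$,
$$\mathbb P(We\in\mathcal C\text{ for some unit }e)\le2\,\mathbb P(\operatorname{dist}(\eta,\mathcal C)\le|\xi|).$$
Here $\eta\in\mathbb R^M$ and $\xi\in\mathbb R^n$ are independent standard Gaussian vectors. We also have the elementary bound
$$D_iy_i^2\le\frac{(y_i-\eta_i)^2}{s_1}+\frac{D_i\eta_i^2}{1-s_1D_i}.$$
Take for $\mathcal C$ a superlevel set of $\sum_iD_iy_i^2$ inside a ball of radius $C\sqrt n$. It follows that, for deterministic $D_i$ and with probability tending to one,
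$$\lambda_{\max}(B)\le\frac1{s_1}+\frac1n\sum_i\frac{D_i}{1-s_1D_i}+\epsilon.\tag{13}$$
By [SB], if the empirical law of the deterministic $D_i$ converges to that of $D$, then the spectral distribution of $B$ converges to a law $\varrho$ with $\Theta(S(\zeta))=\zeta$ for large $\zeta$. These statements hold along every deterministic sequence of coefficients, so by compactness they hold uniformly in the coefficients.

**Dependent coefficients.** Round the $D_i$ to a grid of mesh $\epsilon$. There are $e^{O(n)}$ possible rounded vectors. For each, let $\mathcal A$ be the set of matrices $W'$ with the following three properties:

- $\|W'\|\le C\sqrt n$;
- (13) holds for $W'$ and the rounded coefficients;
- the spectral distribution for these coefficients is within $\epsilon$ of the law predicted by [SB].

For large $n$, each $\mathcal A$ has Gaussian measure at least $1/2$. By Gaussian isoperimetry,
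$$\mathbb P\big(\operatorname{dist}_{\rm HS}(W,\mathcal A)>t\sqrt n\big)\le e^{-t^2n/2}.$$
For a large constant $t=t(\epsilon)$, this survives the union bound over rounded vectors.

So with high probability there is a $W'$ in the set $\mathcal A$ of the actual rounded vector, with $\|W-W'\|_{\rm HS}\le t\sqrt n$. Put $B'=n^{-1}(W')^T\operatorname{diag}(D_i)W'$. Then $\|B-B'\|_{\rm HS}\le Ct$, and
$$-C\le B'\le\Theta(s_1)+C\epsilon+o(1).$$
Taking $\epsilon$ small proves (i), with $I=[-C,\zeta']$ for some $\Theta(s_1)<\zeta'<\zeta_*$.

By the Hoffman–Wielandt inequality, $B$ and $B'$ have asymptotically equal spectral distributions. Letting $\epsilon\to0$ shows that the spectral distribution of $B$ converges to $\varrho$, which is therefore supported on $I$. The function $S$ and the inverse of $\Theta|_{(0,s_1)}$ are both analytic on $(\zeta',\infty)$, and they agree near infinity. Hence $S(\zeta_*)=1$. ∎
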